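\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Multiwinner Approval Rules and Open Lists:\\ A Two-Thirds Threshold for Lower Quota}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several multiwinner approval rules give every party its lower quota when all voters approve complete party lists. We determine how far this guarantee extends when voters strike names from their list. Call a group of voters a $\rho$-party if each candidate approved by one of its members is approved by at least a $\rho$-fraction of them. The group need not agree on any candidate, and the other voters may vote arbitrarily. We ask that the candidates of every $\rho$-party win its lower quota of seats, capped at the length of its shortest ballot. This can be guaranteed if and only if $\rho\ge 2/3$. The guarantee is achieved by a polynomial-time rule that induces the D'Hondt method and satisfies proportional justified representation. In contrast, Proportional Approval Voting, Monroe's rule, and Phragm\'en's optimization rules violate it for every $\rho<1$. We also give upper and lower bounds on what can be guaranteed below two thirds.
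\end{abstract}

\section{Introduction}

Under a closed-list electoral system, a vote for a party is a vote for all of its candidates. Open lists allow voters to withhold their support from some of these candidates, and panachage allows them to combine candidates of different parties. A party whose supporters use this freedom would still like to win the seats that their number justifies. This is difficult to arrange when the electoral rule sees only the ballots and knows nothing about parties.

\citet{BLS18} study the benchmark in which nobody uses the freedom, so that every voter approves exactly one complete list. On such profiles, an approval-based multiwinner rule acts as an apportionment method. They show that Proportional Approval Voting (PAV) and max-Phragm\'en induce the D'Hondt method, and that Monroe's rule induces the largest remainder method if the number of seats divides the number of voters. These rules therefore respect \emph{lower quota}: a party with a share $s$ of the votes wins at least $\lfloor sk\rfloor$ of the $k$ seats. We ask how much disagreement within a party is compatible with this guarantee.

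The literature extends lower quota mainly through groups that agree on something. Proportional and extended justified representation \citep{SFF17,ABC17} protect groups with sufficiently many common candidates. \citet{BP23} point out that these axioms lose much of their force for groups that are only almost cohesive, a concern that \citet{Tid06} raised for ranked ballots. Their axioms PJR+ and EJR+, the first of which goes back to \citet{AL21}, are the closest earlier work. These axioms still require one unelected candidate whom the whole group approves. The core \citep{ABC17} and the notions of full justified representation \citep{PPS21,KLK25} dispense with common candidates, but they measure the claim of a group by what its members approve within a set that the group can afford. None of these notions ensures a seat for a party that has one quota of voters, each of whom strikes a single name.

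We call a group a \emph{$\rho$-party} if each candidate on its list, that is, on the union of its ballots, is approved by at least a $\rho$-fraction of the group. We want its list to win the lower quota of the \emph{whole} group, up to the length of the group's shortest ballot. (Some such cap is necessary.) From PJR+ one obtains only the lower quota of a $\rho$-fraction of the group. If lists were disjoint and nobody crossed party lines, then for $\rho>1/2$ one could read the parties off the ballots. We make no such assumption. Outsiders may approve a party's candidates, parties may overlap, and all of their claims must be met at once.

Our main result is that this is always possible if and only if $\rho\ge 2/3$. For the positive direction we construct a polynomial-time rule that also induces the D'Hondt method and satisfies PJR+. For $1/2<\rho<2/3$, a variant of the rule honors a fraction $3\rho-1$ of each party's votes, and no rule can honor more than $3\rho/2$. At $\rho=1/2$, the fraction given by PJR+ is optimal. Finally, for every $\rho>0$ there is a committee in which a $\rho$-party entitled to $q$ seats loses only $O(\sqrt{q/\rho}\,\log(2k/\rho))$ of them.

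Section~\ref{sec:setting} defines open-list parties and examines established rules. Section~\ref{sec:rule} presents the new rule. Section~\ref{sec:below} contains the matching impossibility result and the bounds below two thirds, and Section~\ref{sec:conclusion} lists open questions.

\section{Open Lists and Approval-Based Multiwinner Elections}
\label{sec:setting}

An instance $(A,k)$ consists of a set $N$ of $n$ voters, a set $C$ of at least $k$ candidates, and a ballot $A_i\subseteq C$ for each $i\in N$. A committee is a set of $k$ candidates, and a multiwinner rule assigns a nonempty set of committees to each instance. We write $N(c)$ for the set of voters who approve $c$. The \emph{weight} of a group $S\subseteq N$ is $\mu(S)=|S|k/n$, and its \emph{list} is $L(S)=\bigcup_{i\in S}A_i$.

In a \emph{closed-list instance}, the candidates are partitioned into lists of size $k$, and each ballot equals one of the lists. The seat distributions that a rule produces on these instances form the apportionment method it \emph{induces}. For the definitions of the standard rules and methods we refer to \citet{BLS18}.

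\subsection{Lower Quota for Open Lists}

\begin{definition}[Open-list party]
Let $0<\rho\le1$. A nonempty group $S\subseteq N$ is a \emph{$\rho$-party} if $|S\cap N(c)|\ge\rho|S|$ for every $c\in L(S)$.
\end{definition}

The $1$-parties are the groups with identical ballots. A $\rho$-party is also a $\rho'$-party for each $\rho'<\rho$.

\begin{definition}[Open lower quota]
For $0<\alpha\le 1$ and a nonempty group $S$, let
\[
q_\alpha(S)=\min\Bigl\{\lfloor\alpha\,\mu(S)\rfloor,\ \min_{i\in S}|A_i|\Bigr\}.
\]
We call $q(S)=q_1(S)$ the \emph{entitlement} of $S$. A committee $W$ respects \emph{$\rho$-open lower quota} if $|W\cap L(S)|\ge q(S)$ for every $\rho$-party $S$. It does so \emph{with factor $\alpha$} if $|W\cap L(S)|\ge q_\alpha(S)$ for every $\rho$-party $S$.
\end{definition}

On closed-list instances, $\rho$-open lower quota with $\rho>1/2$ is ordinary lower quota. The following example shows that the cap cannot be raised from the shortest ballot to the length of the list, for any $\rho<1$.

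\begin{example}
Let $t\ge2$ and $n=k=4t-2$. Two voters approve only a candidate $z$. The others form two groups of $2t-2$ voters, and each group approves $z$ together with $2t$ candidates of its own. Either group, joined by the first two voters, is a $(1-1/t)$-party of weight $2t$. Giving $2t$ seats to both lists requires $4t-1>k$ seats.
\end{example}

\subsection{Established Rules in the Context of Open Lists}

A committee $W$ provides \emph{PJR+} if $|W\cap L(S)|\ge\lfloor\mu(S)\rfloor$ for every group $S$ whose members all approve some candidate $c\notin W$. This property implies proportional justified representation \citep{AL21,BP23}.

It also implies $\rho$-open lower quota with factor $\rho$. Indeed, let $S$ be a $\rho$-party. If $L(S)\subseteq W$, there is nothing to show. Otherwise, choose $c\in L(S)\setminus W$ and apply PJR+ to $S\cap N(c)$.

The full entitlement is another matter. Recall that $W$ is in the \emph{core} if there are no nonempty group $S$ and set $T\subseteq C$ with $|T|\le\mu(S)$ and $|A_i\cap T|>|A_i\cap W|$ for all $i\in S$.

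\begin{proposition}\label{prop:fail}
For every $\rho<1$, there is an instance with a $\rho$-party $S$ and a committee $W$ such that $q(S)=1$, $W\cap L(S)=\emptyset$, and the following hold.
\begin{enumerate}
\item[(i)] Each member of $S$ approves all but one of the candidates in $L(S)$.
\item[(ii)] $W$ is the unique winner under Monroe's rule, max-Phragm\'en, var-Phragm\'en, and all Thiele rules and sequential Thiele rules with non-increasing weights and $w_1>0$.
\item[(iii)] $W$ is in the core and provides PJR+ and EJR+.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $t\ge2$ with $1-1/t\ge\rho$, and let $k=t+1$. The party $S$ has $t$ candidates and $tk$ voters. Each of these candidates is struck by $k$ voters, and each voter strikes one name. Every candidate of $S$ thus has $t^2-1$ supporters. The committee $W$ consists of $k$ further candidates, each approved by $t^2$ voters who approve nobody else. We have $n=tk^2$, so $\mu(S)=q(S)=1$.

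The Thiele score of a committee $U$ is at most $w_1\sum_{c\in U}|N(c)|$, and its Monroe score is at most $\sum_{c\in U}|N(c)|$. Its maximal load is at least $\max_{c\in U}1/|N(c)|$, and its sum of squared loads is at least $\sum_{c\in U}1/|N(c)|$. The committee $W$ attains all four bounds, and each bound is strictly worse for any other committee. A sequential Thiele rule selects a member of $W$ in every round. This proves (ii).

No candidate outside $W$ has $n/k$ supporters, so PJR+ and EJR+ hold vacuously. Only members of $S$ can improve on $W$. A core deviation would therefore consist of all of $S$ and a single candidate whom they all approve, and there is no such candidate.
\end{proof}

Thiele rules other than PAV already fail lower quota on closed lists \citep[Theorem~2]{BLS18}. Hence no Thiele rule respects $\rho$-open lower quota for any $\rho<1$.

\section{Open Lower Quota Via Promises}
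\label{sec:rule}

Throughout this section, fix a rational $\rho$ with $1/2<\rho\le2/3$, and let
\[
\alpha=3\rho-1,\qquad \sigma=\frac{\rho}{\alpha},\qquad \pi=\frac{2\rho-1}{\alpha}.
\]
Then $\alpha\le 1$, $\pi>0$, and $\sigma+\pi=1$. In the main case $\rho=2/3$, we have $\alpha=1$, $\sigma=2/3$, and $\pi=1/3$.

Any two candidates on the list of a $\rho$-party have the joint support of at least a $(2\rho-1)$-fraction of the party. Thus, if $S$ is a $\rho$-party with $q_\alpha(S)=\ell$, then for all $c,c'\in L(S)$,
\begin{equation}\label{eq:party}
\mu(S)\ge\ell,\qquad \mu\bigl(S\cap N(c)\bigr)\ge\sigma\ell,\qquad \mu\bigl(S\cap N(c)\cap N(c')\bigr)\ge\pi\ell .
\end{equation}

\subsection{The Promise Rule}

Following \citet{PS20}, we give each voter a budget of $k/n$ and let each seat cost $1$. A party has enough money for its entitlement, but some members may have to pay for a candidate whom they struck. Such a payment can harm another party to which they belong. Our rule therefore postpones these payments until the competing claims are nested.

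Each voter $i$ has a \emph{level} $\lambda_i$, an upper estimate of the claims that she may still take part in. Paying a $1/\ell$ share of one's budget at level $\ell$ is an idea from the greedy justified candidate rule of \citet{BP23}. Here, however, levels are lowered one voter at a time.

\begin{definition}[Promise Rule]
Start with $W=\emptyset$ and $\lambda_i=\min\{k,|A_i|\}$ for all $i\in N$. Voter $i$ is \emph{active} if $\lambda_i>0$. Whenever $|A_i\cap W|\ge\lambda_i$, her level is immediately reset to $0$. An active voter \emph{offers} $k/(n\lambda_i)$ for each candidate in $A_i\setminus W$; this set is nonempty because $|A_i\cap W|<\lambda_i\le|A_i|$.

\smallskip\noindent
\textbf{Phase 1.} Repeat the following step while there is an active voter. If the offers for some candidate sum to at least $1$, elect this candidate and collect a total of $1$, charging nobody more than her offer. Otherwise, let $\ell$ be the highest level and $K$ the set of voters at level $\ell$. Choose $i\in K$ and $d\in A_i\setminus W$, and define
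\[
T=\bigl\{c\in C:\mu\bigl(K\cap N(c)\cap N(d)\bigr)\ge\pi\ell\bigr\},\qquad P=\{j\in K:A_j\subseteq T\}.
\]
Call $T$ \emph{viable} if $i\in P$, $\mu(P)\ge\ell$, and $\mu(P\cap N(c))\ge\sigma\ell$ for all $c\in T$. Let $X$ be the set of active voters who approve both a candidate in $T\setminus W$ and a candidate outside $T$.
\begin{enumerate}
\item[(a)] If $T$ is not viable, lower $\lambda_i$ by one.
\item[(b)] If $T$ is viable and $X\neq\emptyset$, choose a voter $j$ of highest level in $X$ and lower $\lambda_j$ by one.
\item[(c)] If $T$ is viable and $X=\emptyset$, record the \emph{promise} $(T,\ell,P)$ and lower $\lambda_i$ by one.
\end{enumerate}

\noindent
\textbf{Phase 2.} While the supporters of some unelected candidate have at least $1$ left in total, elect this candidate at their expense.

\smallskip\noindent
\textbf{Phase 3.} Go through the promises from the latest to the earliest. For a promise $(T,\ell,P)$, elect members of $T$ at the expense of $P$ until $|W\cap T|\ge\ell$.

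\smallskip\noindent
\textbf{Phase 4.} Fill the remaining seats by Sequential PAV, starting from $W$.

\smallskip\noindent
The rule returns all committees that can be obtained by some run of this procedure.
\end{definition}

\begin{example}
Let $\rho=2/3$ and $k=2$, and consider six voters with ballots
\[
\{c_1\},\ \{c_2\},\ \{c_3\},\ \{c_1,c_2\},\ \{c_1,c_3\},\ \{c_2,c_3\}.
\]
For each pair of candidates, the three voters whose ballots lie within that pair form a $2/3$-party with entitlement $1$. Initially the offers for each candidate sum to $2/3$. Case (a) lowers the levels of two voters, say those with ballots $\{c_1,c_2\}$ and $\{c_1,c_3\}$. The offers for $c_1$ then reach $1$, and $c_1$ is elected. Next, the voter with ballot $\{c_2,c_3\}$ drops to level $1$. The three voters who are still active cannot buy a candidate through offers, but they obtain a promise of one seat for $T=\{c_2,c_3\}$. They pay for it jointly in Phase~3.
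\end{example}

\subsection{Open Lower Quota for Two-Thirds Parties}

We first show that no party is overlooked in Phase~1.

\begin{lemma}\label{lem:pending}
At the end of Phase~1, every $\rho$-party $S$ satisfies $|W\cap L(S)|\ge q_\alpha(S)$, or there is a promise $(L(S),\ell,P)$ with $\ell\ge q_\alpha(S)$.
\end{lemma}

\begin{proof}
Call a $\rho$-party \emph{pending} if neither alternative currently holds. A pending party has $q_\alpha(S)\ge1$, and a party that is not pending never becomes pending again. We prove that the following holds throughout Phase~1:
\begin{equation}\label{eq:inv}
\lambda_j\ge q_\alpha(S)\quad\text{for every pending party $S$ and every $j\in S$.}
\end{equation}
The lemma follows because all levels are eventually zero.

Initially, (\ref{eq:inv}) holds by the definition of $q_\alpha$. A member $j$ of a pending party $S$ is never reset, since $|A_j\cap W|\le|L(S)\cap W|<q_\alpha(S)\le\lambda_j$. Thus (\ref{eq:inv}) could fail only if we lowered the level of a voter $j$ who belongs to a pending party $S$ with $q_\alpha(S)=\lambda_j$. Whenever a level is lowered in (a), (b), or (c), the offers for each candidate sum to less than $1$.

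\paragraph{Cases (a) and (c).}
Suppose that $i$ belongs to a pending party $S$ with $q_\alpha(S)=\ell$. By (\ref{eq:inv}) and the maximality of $\ell$, we have $S\subseteq K$. We claim that $T=L(S)$.

Since $d\in L(S)$, the last inequality in (\ref{eq:party}) gives $L(S)\subseteq T$. The offers for $d$ from voters in $K$ sum to $\mu(K\cap N(d))/\ell<1$. By (\ref{eq:party}),
\[
\mu\bigl((K\setminus S)\cap N(d)\bigr)<\ell-\sigma\ell=\pi\ell .
\]
A candidate outside $L(S)$ has no supporter in $S$, and hence does not belong to $T$. This proves the claim.

It follows that $S\subseteq P$, so $T$ is viable by (\ref{eq:party}). Case (a) is therefore impossible. In case (c), the new promise means that $S$ is no longer pending.

\paragraph{Case (b).}
Suppose that the chosen voter $j$ belongs to a pending party $S$ with $q_\alpha(S)=\lambda_j$. Choose $e\in (A_j\cap T)\setminus W$ and $e'\in A_j\setminus T$, and let $Q=S\cap N(e)\cap N(e')$. By (\ref{eq:party}), we have $\mu(Q)\ge\pi\lambda_j$.

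By (\ref{eq:inv}), every voter in $Q$ has level at least $\lambda_j$, so $Q\subseteq X$. By the choice of $j$, all of these levels equal $\lambda_j$. The offers for $e$ from $Q$ thus sum to at least $\pi$. Since $T$ is viable, the offers for $e$ from $P$ sum to at least $\sigma$. The sets $P$ and $Q$ are disjoint, because $e'\notin T$. Hence the offers for $e$ sum to at least $\sigma+\pi=1$, a contradiction.
\end{proof}

Next, we show that promises with a common payer are nested.

\begin{lemma}\label{lem:nested}
If the promise $(T',\ell',P')$ is recorded after $(T,\ell,P)$ and $P\cap P'\ne\emptyset$, then $T'\subseteq T$.
\end{lemma}

\begin{proof}
We have $X=\emptyset$ when $(T,\ell,P)$ is recorded. The sets of active voters and of unelected candidates only shrink. From that moment on, therefore,
\begin{quote}
($*$) an active voter who approves an unelected member of $T$ approves only members of $T$.
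\end{quote}
Consider the step in which $(T',\ell',P')$ is recorded, and let $d'$ be the unelected candidate chosen in that step. Since $\pi>0$, each member of $T'$ has an active supporter who also approves $d'$.

A voter $j\in P\cap P'$ is active in this step, so she approves an unelected candidate $e$. We have $e\in A_j\subseteq T\cap T'$. Some active voter approves both $e$ and $d'$, so ($*$) gives $d'\in T$. Now let $c\in T'$ be arbitrary. Some active voter approves both $d'$ and $c$, and ($*$) gives $c\in T$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\rho$ be a fixed rational number with $1/2<\rho\le2/3$. Every run of the Promise Rule takes polynomial time and returns a committee that provides PJR+ and respects $\rho$-open lower quota with factor $3\rho-1$. In particular, for $\rho=2/3$, the list of every $2/3$-party $S$ wins at least $q(S)$ seats.
\end{theorem}

\begin{proof}
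The proof has three steps.

\paragraph{Step 1.}
We show that all payments can be made. Consider the last payment of a voter in Phase~1, and let $\lambda$ be her level at that time. She has paid only for approved candidates, and fewer than $\lambda$ of those were elected before. She therefore makes at most $\lambda$ payments. Her level never increases, so each payment is at most $k/(n\lambda)$, and she stays within her budget. The payments in Phase~2 are affordable by definition.

Now suppose that Phase~3 is processing $(T,\ell,P)$ and that $|W\cap T|<\ell$. The ballot of a voter in $P$ lies in $T$ and has at least $\ell$ elements, so $T$ contains an unelected candidate. So far, the voters in $P$ have paid only for members of $T$. For Phases~1 and~2, this holds because they paid only for approved candidates. For the promises already processed, it follows from Lemma~\ref{lem:nested}. Hence $P$ has spent at most $|W\cap T|\le\ell-1$ of its budget $\mu(P)\ge\ell$, and it can pay for another seat.

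The total budget is $k$, so at most $k$ candidates are elected in Phases 1 to~3.

\paragraph{Step 2.}
Each step of Phase~1 elects a candidate or lowers a level. There are thus at most $k+nk$ steps and at most $nk$ promises. Each step takes polynomial time, and so do the other phases.

\paragraph{Step 3.}
All promises are kept, so the guarantee for $\rho$-parties follows from Lemma~\ref{lem:pending}. For PJR+, suppose that all members of a group $S$ approve a candidate who is never elected. At the end of Phase~2, the group has less than $1$ left. It has therefore spent more than $\mu(S)-1$, all of it on members of $L(S)$. Hence $|W\cap L(S)|\ge\lfloor\mu(S)\rfloor$.
\end{proof}

\subsection{The Promise Rule as an Extension of the D'Hondt Method}

The additional guarantee does not change the outcome on closed lists.

\begin{proposition}
The Promise Rule induces the D'Hondt method.
\end{proposition}

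\begin{proof}
Consider a closed-list instance in which list $r$ receives $v_r$ votes. Every viable set $T$ is one of the lists, and $P$ consists of voters of that list. In Phases 1 to~3, each list is thus paid for by its own voters and wins at most $\lfloor v_rk/n\rfloor$ seats. By the argument in Step~3 above, it has at least this many seats after Phase~2.

The D'Hondt method selects the $k$ largest quotients $v_r/j$. The quotients with $j\le\lfloor v_rk/n\rfloor$ are exactly those that are at least $n/k$, and there are at most $k$ of them. The method therefore selects them first, which produces the allocation that we have after Phase~3. In Phase~4, the marginal PAV score of a list with $x_r$ seats is $v_r/(x_r+1)$. Both procedures thus continue in the same way, including ties.
\end{proof}

Theorem~\ref{thm:main} does not depend on how Phase~4 fills the seats. Suppose that we instead repeatedly elect a candidate whose supporters have the most money left, and take that money away. On closed lists, the money left after Phase~3 equals the remainder of each party. This variant therefore induces the largest remainder method.

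\section{Parties Below the Two-Thirds Threshold}
\label{sec:below}

We now turn to less unified parties. We first show that no rule improves on the threshold of Theorem~\ref{thm:main}, and then that large parties can still be served almost in full.

\subsection{Optimality of the Threshold}

For an integer $M\ge3$, let
\[
\beta_M(\rho)=\frac{M(1-\rho)}{M-1}+\frac{M(2\rho-1)}{2}.
\]
In particular, $\beta_3(\rho)=3\rho/2$, and $\beta_M(1/2)$ tends to $1/2$ as $M$ grows.

\begin{theorem}\label{thm:lower}
Let $1/2\le\rho<2/3$, $M\ge3$, and $\beta_M(\rho)<\alpha\le1$. There is an instance in which no committee respects $\rho$-open lower quota with factor $\alpha$. All ballots in this instance have at least $k$ elements.
\end{theorem}

\begin{proof}
By increasing $\rho$ slightly, we may assume that it is rational. Choose a positive integer $t$ such that $u=(1-\rho)t$ and $w=(2\rho-1)t$ are integers. For a large integer $g$, let $k=g(M-1)-1$.

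The instance consists of $g$ disjoint copies of the following gadget. There are $M$ disjoint blocks of $k$ candidates each. For each block, $u$ voters approve exactly this block. For each pair of blocks, $w$ voters approve exactly their union. A gadget has $Mu+\binom M2w=t(M-1)\beta_M(\rho)$ voters.

Fix two blocks of a gadget, and let $S$ be the set of voters whose ballots lie in their union. Then $|S|=2u+w=t$, and each candidate in $L(S)$ is approved by $u+w=\rho t$ members of $S$. Hence $S$ is a $\rho$-party. Moreover,
\[
\alpha\,\mu(S)=\frac{\alpha tk}{n}=\frac{\alpha}{\beta_M(\rho)}\Bigl(1-\frac1{g(M-1)}\Bigr),
\]
which is at least $1$ if $g$ is large enough. Thus $q_\alpha(S)\ge1$.

Since $k<g(M-1)$, every committee has at most $M-2$ members in some gadget. It misses two blocks of this gadget, and the corresponding party wins no seat.
\end{proof}

Taking $M=3$ and $\alpha=1$, and recalling that the requirement becomes stronger as $\rho$ decreases, we obtain our main result from Theorems~\ref{thm:main} and~\ref{thm:lower}.

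\begin{corollary}
There is a multiwinner rule that always respects $\rho$-open lower quota if and only if $\rho\ge2/3$.
\end{corollary}

For $1/2<\rho<2/3$, the best achievable factor lies between $3\rho-1$ and $3\rho/2$. For $\rho=1/2$, letting $M$ grow shows that it equals $1/2$. The factor $\rho$ implied by PJR+ can thus be improved for every $\rho$ strictly between $1/2$ and $1$, but not at $\rho=1/2$.

\subsection{Large Parties}

The parties in the proof of Theorem~\ref{thm:lower} are small. PAV, on the other hand, can deprive large parties of a constant fraction of their seats.

\begin{example}
Let $\rho<1$ be rational and $k$ even. Half of the voters approve a closed list of $k$ candidates. The other half form a party $S$ with a disjoint list. Of its members, $\rho n/2$ approve all of $L(S)$, and the others approve pairwise disjoint sets of $k$ candidates that partition $L(S)$. Then $S$ is a $\rho$-party with $q(S)=k/2$.

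Suppose that a PAV winner gives $x\ge1$ seats to $L(S)$. Transferring one of them to the closed list loses at most $\rho n/(2x)+1$ points and gains $n/(2(k-x+1))$. For sufficiently large $n$, optimality therefore implies $x\le\rho(k+1)/(1+\rho)$. This is about $\frac{2\rho}{1+\rho}\,q(S)$.
\end{example}

Such a loss is avoidable for every $\rho>0$. The proof combines a bound on the VC dimension of the family of lists with the standard technique of rounding by repeated halving \citep{LSV86,MWW93}. A family of sets \emph{shatters} $Z$ if every subset of $Z$ is the intersection of $Z$ with a member of the family. We use the lemma of \citet{Sau72}: if no set with more than $D$ elements is shattered, then the family has at most $(s+1)^D$ distinct intersections with any set of $s$ elements.

\begin{theorem}\label{thm:large}
There is an absolute constant $\gamma$ such that, for every $\rho\in(0,1]$ and every instance, some committee $W$ satisfies
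\[
|W\cap L(S)|\ge q(S)-\gamma\sqrt{q(S)/\rho}\;\log_2(2k/\rho)
\]
for every $\rho$-party $S$.
\end{theorem}

\begin{proof}
Let $\mathcal L$ be the family of lists of $\rho$-parties with positive entitlement. For a vector $x$ indexed by candidates, write $x(L)=\sum_{c\in L}x_c$.

\paragraph{Step 1.}
We construct a fractional committee $x\in[0,1]^C$. One after another, the voters distribute their budgets of $k/n$ among their approved candidates, never raising the total $x_c$ of a candidate above $1$. A voter stops when her budget is spent or all her approved candidates have total $1$. Then $x(C)\le k$. If all members of a group $S$ spend their whole budgets, then $x(L(S))\ge\mu(S)$. Otherwise, $x(L(S))\ge|A_i|$ for some $i\in S$. In both cases, $x(L(S))\ge q(S)$.

\paragraph{Step 2.}
We show that $\mathcal L$ shatters no set with more than $D=(4/\rho)\log_2(4k/\rho)$ elements. Suppose that $Z$ is shattered, and let $z=|Z|\ge1$. Call a voter $i$ \emph{good} for $Y\subseteq Z$ if $A_i\cap Z\subseteq Y$ and $|A_i\cap Z|\ge\rho z/4$.

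For $Y$ with $|Y|\ge z/2$, take a $\rho$-party $S$ with $|S|\ge n/k$ and $L(S)\cap Z=Y$. Among its members, $|A_i\cap Z|$ is at most $|Y|$ and has average at least $\rho|Y|$. At least a $\rho/2$-fraction of them thus have $|A_i\cap Z|\ge\rho|Y|/2$, and these are good for $Y$. Consequently, a uniformly random voter is good for a uniformly random $Y\subseteq Z$ with probability at least $\rho/(4k)$. Each fixed voter is good with probability at most $2^{-\rho z/4}$. Comparing the two bounds gives $z\le D$.

\paragraph{Step 3.}
Choose $J$ with $2^J\ge|C|$, and obtain $x^J$ by rounding each entry of $x$ down to a multiple of $2^{-J}$. Every list loses at most $1$. For $j=J,\dots,1$, we turn $x^j$ into a vector $x^{j-1}\in[0,1]^C$ whose entries are multiples of $2^{-(j-1)}$ and sum to at most $k$.

Let $Z_j$ be the set of candidates whose entry in $x^j$ is an odd multiple of $2^{-j}$. We have $|Z_j|\le2^jk$, so $\mathcal L$ has at most $(2^jk+1)^D$ intersections with $Z_j$. Let $t_j=2\ln\bigl(4(2^jk+1)^D\bigr)$. For independent uniform signs $\chi\in\{-1,1\}^{Z_j}$ and a fixed $Y\subseteq Z_j$, Hoeffding's inequality gives $\Pr\bigl[|\chi(Y)|>\sqrt{t_j|Y|}\bigr]\le2e^{-t_j/2}$. By the union bound, some $\chi$ satisfies
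\[
|\chi(L\cap Z_j)|\le\sqrt{t_j\,|L\cap Z_j|}\qquad\text{for all }L\in\mathcal L .
\]
Replacing $\chi$ by $-\chi$ if necessary, we may assume that $\chi(Z_j)\le0$. Obtain $x^{j-1}$ by adding $2^{-j}\chi_c$ to the entry of each $c\in Z_j$.

Since $|L\cap Z_j|\le2^jx^j(L)$, we get $x^{j-1}(L)\ge x^j(L)-\sqrt{2^{-j}t_j\,x^j(L)}$. As $x^{j-1}(L)\ge 0$, this implies
\[
\sqrt{x^{j-1}(L)}\ \ge\ \sqrt{x^j(L)}-\sqrt{2^{-j}t_j}.
\]
We have $t_j=O(D(j+\log_2 2k))$, and hence
\[
\Delta=\sum_{j\ge1}\sqrt{2^{-j}t_j}=O\bigl(\rho^{-1/2}\log_2(2k/\rho)\bigr).
\]

The vector $x^0$ describes a set of at most $k$ candidates, which we extend to a committee $W$. For a $\rho$-party $S$ with $q=q(S)\ge1$, we obtain $\sqrt{|W\cap L(S)|}\ge\sqrt{q-1}-\Delta\ge\sqrt q-1-\Delta$. Therefore $|W\cap L(S)|\ge q-2(1+\Delta)\sqrt q$, as required.
\end{proof}

For entitlements of order $1/\rho$, this bound is tight up to the logarithmic factor. Let $\rho\le1/2$ and $k\ge1/\rho$, and consider $2k$ voters with pairwise disjoint ballots of size $k$. Every committee leaves at least $k$ voters without a representative. Any $\lfloor1/\rho\rfloor$ of them form a $\rho$-party that is entitled to $\lfloor1/(2\rho)\rfloor$ seats and wins none.

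\section{Conclusion}
\label{sec:conclusion}

The lower quota guarantee that multiwinner rules inherit from apportionment does not require complete party discipline. It can be kept, up to the length of a party's shortest ballot, whenever each candidate on the party's list retains two thirds of its voters. The rule does not need to know the parties, and the other voters may behave arbitrarily. No smaller fraction suffices for any rule, while PAV, Monroe's rule, and Phragm\'en's optimization rules need unanimity.

Our guarantee counts the seats of a list and not the satisfaction of individual voters. We do not know whether $2/3$-open lower quota is compatible with extended justified representation. We have also not determined the optimal factor for $1/2<\rho<2/3$. Finally, Theorem~\ref{thm:large} is only an existence result, and it remains open whether its loss can be replaced by one that depends on $\rho$ alone.

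\end{document}
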